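# Covariance-Based Collection of Fresh Data Is Optimal up to Universal Constants under Log-Concave Drift and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much fresh data a federated learning server must buy to keep its model accurate while the clients' data drift. We assume squared loss, Gaussian sample noise, error targets no larger than the noise variance, and a drift path with a log-concave law, which may be arbitrarily dependent across rounds, clients and coordinates. We consider a myopic rule that uses only the mean and covariance of the drift up to the current round, orders data without looking at any sample, and estimates linearly. For a universal constant $K$, this rule keeps every client's mean squared error below $\varepsilon$ in every round, and buys at most $K$ times the expected number of samples of any policy that achieves $\varepsilon/K$. The competing policy may be adaptive and nonlinear and may know the whole law of the drift, and $K$ does not depend on the dimension, the horizon or the number of clients. The statement becomes false if either log-concavity or the slack in accuracy is dropped.

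## 1. Introduction

Devices in a federated learning system often observe an environment that changes. Their stored data then lose value, and the server has to keep paying for new samples. The FedStream manuscript (Anonymous, 2025) describes this situation with two controls: a reward that stimulates collection, and a conservation rate that removes old data. It measures staleness by the mean age of a buffer and derives a collection schedule that is fixed before training starts.

This approach, like age-based scheduling in general, leaves two questions open. 1) *Measure of staleness:* which features of the drift determine how much fresh data is needed? 2) *Cost of a fixed schedule:* a server could react to the samples it sees, exploit the shape of the drift distribution, and buy early what it will need later. How much is lost by doing none of these things?

We answer both questions, up to universal constants in accuracy and in sample count, for squared loss, Gaussian sample noise and log-concave drift. The covariance of the drift determines the amount of data needed, and a myopic fixed schedule attains it. The class of drifts includes Gaussian processes, linear systems driven by independent Laplace or uniform innovations, and uniform laws on bounded convex sets of paths.

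There are three difficulties. First, linear estimation can be arbitrarily worse than Bayesian estimation in a given round, even for log-concave laws. The sample mean and the midrange of uniform variables are the classical example. Thus the policies cannot be compared round by round. Second, an adaptive policy can wait for histories on which a sample is unusually informative, and use each such sample to find the next. Third, a large jump of the drift makes a few samples carry an unbounded amount of information, so a comparison of total information up to a constant factor is too coarse.

We address these difficulties by running a virtual copy of the fixed schedule alongside the competing policy. The recent solution of Bourgain's slicing problem shows that the virtual samples are almost as informative as they would be under Gaussian drift. A transport argument limits the gain from adaptivity, and charges only a bounded amount for each direction that is measured very precisely.

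Under the three assumptions above, the contributions are as follows.

- We prove a dimension-free inequality that compares any fixed schedule with any adaptive policy (Theorem 3.5).
- For targets at most the noise variance, we deduce that a myopic rule is optimal up to universal constants in accuracy and sample count (Theorem 5.2). The same holds for the collection cost at every pure equilibrium of a payment game among myopic clients with linear costs (Corollary 5.3).
- For covariance-stationary drift, collection at constant integer rates is optimal up to constants in rate and in long-run volume-weighted error (Corollary 5.4).
- We show that Theorem 5.2 needs both log-concavity and its slack in accuracy (Proposition 6.1).

Section 2 reviews related work. Section 3 gives the formulation and the main inequality. Sections 4 and 5 present the system model and the strategies. Section 6 gives the counterexamples, and Section 7 concludes. All proofs are in the Appendix.

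## 2. Related Work

### 2.1. Incentive Mechanism

Freshness has been priced through dynamic rewards (Wang & Duan, 2019) and Stackelberg games (Xiao et al., 2023; Anonymous, 2025). These works optimize a prescribed function of age. Harding et al. (2026) study minimax data collection from static sources, and Huang & Pinson (2026) study online purchase of labels. The closest procurement result is that of Immorlica et al. (2021), who give approximately optimal policies for buying samples of a Gaussian random walk.

### 2.2. Data Staleness Optimization

Dance & Silander (2019) prove that variance thresholds are optimal for scalar Gaussian systems. Ramakanth et al. (2024) show that age-based scheduling is nearly optimal for correlated Wiener sources. Recent work also treats retention under a stationary law (Zhao & Liang, 2026), client-specific windows (Dorn et al., 2026), and sampling budgets that follow the local drift (Gokhale et al., 2026).

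The idea of sampling when the Kalman variance is large is not new (Trimpe & D'Andrea, 2014), and Algorithm 1 is an exchange method of the kind used in optimal design (Fedorov, 1972). Our contribution is the guarantee. To our knowledge, no earlier result compares such a rule with all adaptive policies, with universal constants, for general log-concave drift. The use of slack follows resource augmentation (Sleator & Tarjan, 1985).

### 2.3. Adaptivity and Log-Concavity

It is classical that adaptive linear measurements help little under Gaussian priors (Plaskota, 1996). In that case the posterior covariance does not depend on the observed values. This property fails for other log-concave priors.

Klartag & Lehec (2025) solved the slicing problem using a bound of Guan (2024). Guan's bound implies that linear estimation is order-optimal for one nonadaptive observation of an isotropic log-concave vector at a small constant signal-to-noise ratio. The entropic form of slicing is due to Bobkov & Madiman (2011), and Marsiglietti & Kostina (2018) give related additive comparisons with Gaussian sources. Our proof also uses the map of Knothe (1957), the idea of displacement convexity (McCann, 1997), and mixture bounds on information (Haussler & Opper, 1997).

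## 3. Problem Formulation

### 3.1. Federated Learning with Data Stream

There are $N$ clients and $T$ rounds. We call $i=(k,t)$ a *slot*. In slot $i$, client $k$ has an unknown local optimum $w_i\in\mathbb R^d$. We write $w_t\in\mathbb R^{dN}$ for the optima of round $t$, and $w\in\mathbb R^{dNT}$ for the whole drift path. A sample of slot $i$ can be bought only during round $t$, and equals

$$y=w_i+z. \tag{1}$$

Purchased samples may be kept forever. At the end of round $t$, the server issues estimates $\hat w_i$ for the slots of that round and incurs the errors $\|\hat w_i-w_i\|^2$.

This covers a shared regression model $\vartheta_t$ with fixed client designs $\Phi_k$. Take $w_{k,t}=\Phi_k\vartheta_t$, so that a sample is a fresh vector of labels and the error is the excess squared loss.

A *policy* buys samples one at a time. It chooses the next client, the moment to end the round, and its estimates as arbitrary measurable functions of its earlier observations and an independent random seed. It may depend on the whole law of $w$. If it buys $n_i$ samples in slot $i$, we put

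$$\bar n_i=E[n_i],\qquad e_i=E\|\hat w_i-w_i\|^2,$$

and assume these are finite. A *schedule* is a deterministic array $\Delta=(\Delta_i)$ of nonnegative integers.

### 3.2. Error Analysis for Federated Learning with Data Stream

We first define the quantity that replaces mean age.

**Definition 3.1.** The *effective staleness* $S_i$ of slot $i=(k,t)$ under a schedule $\Delta$ is the least mean squared error of an affine estimator of $w_i$ from the scheduled samples of rounds $1,\dots,t$.

*Remark 3.2.* Let $P_t$ be the error covariance of the best affine predictor of $w_t$ from the scheduled samples of earlier rounds. Let $G_t=\mathrm{diag}(\Delta_{1,t}I_d,\dots,\Delta_{N,t}I_d)$. Then $S_{k,t}$ is the trace of the $k$-th diagonal block of

$$Q_t=P_t^{1/2}\big(I+P_t^{1/2}G_tP_t^{1/2}\big)^{-1}P_t^{1/2}. \tag{2}$$

It depends only on the schedule up to round $t$ and the covariance of $(w_1,\dots,w_t)$.

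**Assumption 3.3.** The noise vectors in (1) are independent $\mathcal N(0,I_d)$ vectors, independent of $w$.

**Assumption 3.4.** The path $w$ has a log-concave density on the affine hull of its support.

**Theorem 3.5.** *There is a universal constant $C$ such that, under Assumptions 3.3 and 3.4, every schedule and every policy satisfy*

$$\sum_i\Delta_iS_i\le C\Big(\sum_i\Delta_i\,e_i+\sum_i\bar n_i\,S_i\Big). \tag{3}$$

The proof is in Appendix A.3.

*Remark 3.6.* In (3), $\Delta$ and $S$ belong to the schedule, while $\bar n$ and $e$ belong to the policy. A policy that is much more accurate where the schedule buys must buy a comparable amount itself, when purchases are weighted by $S$. We have not optimized $C$, and the value given by the proof is large.

## 4. System Model

### 4.1. Cost Function of Central Server

The server wants every client's error to stay below a target in every round. For a common target $\varepsilon$, the least amount of data that achieves this is

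$$\mathrm{OPT}(\varepsilon)=\inf\Big\{\sum_i\bar n_i:\ \text{policies with } e_i\le\varepsilon\text{ for all } i\Big\}. \tag{4}$$

This is a partially observed control problem whose state is a posterior law on paths. We compare it with schedules that meet a local condition.

**Definition 4.1.** Given targets $\varepsilon_i\in(0,1]$, a schedule is *balanced* if $S_i\le\varepsilon_i$ in every slot, and $S_i\ge\varepsilon_i/2$ in every slot with $\Delta_i>0$.

### 4.2. Utility Function of Clients

The server may also leave the volumes to the clients. In Stage I it announces a reward level $R>0$. In Stage II, which takes place in each round, it publishes $P_t$, and the clients choose integer volumes $\Delta_t=(\Delta_{1,t},\dots,\Delta_{N,t})$. Put

$$F_t(\Delta_t)=\log\det\big(I+P_t^{1/2}G_tP_t^{1/2}\big).$$

Client $k$ has unit cost $\alpha_{k,t}\in(0,R\log2]$ and is paid for its marginal contribution to $F_t$. Its utility is

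$$U_{k,t}=R\big[F_t(\Delta_t)-F_t(\Delta_t^{-k})\big]-\alpha_{k,t}\Delta_{k,t}, \tag{5}$$

where $\Delta_t^{-k}$ is $\Delta_t$ with the $k$-th entry set to zero. The server does not need to know the costs. We assume that deliveries are verifiable and that clients are myopic, meaning that they maximize the utility of the current round.

## 5. Methodology

### 5.1. Strategy of Clients in Stage II

**Algorithm 1** `Balance` (round $t$)

> **Input:** $P_t$ and targets $\varepsilon_{k,t}$.
> **Initialize:** $\Delta_t=0$.
> **repeat**
> &emsp;Compute $S_{1,t},\dots,S_{N,t}$ from (2).
> &emsp;If some $k$ has $S_{k,t}>\varepsilon_{k,t}$, add one to $\Delta_{k,t}$.
> &emsp;Otherwise, if some $k$ has $\Delta_{k,t}>0$ and $S_{k,t}<\varepsilon_{k,t}/2$, subtract one from $\Delta_{k,t}$.
> **until** neither case applies.
> Buy the volumes $\Delta_t$ and issue the best affine estimates.

**Proposition 5.1.** *For targets in $(0,1]$, Algorithm 1 terminates in every round and produces a balanced schedule. The game (5) has a pure Nash equilibrium in every round. Any sequence of such equilibria is balanced for the targets $\varepsilon_i=\exp(\alpha_i/R)-1$.*

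The proof is in Appendix A.4.

### 5.2. Strategy of Server in Stage I

Let $K=4C$.

**Theorem 5.2.** *Suppose Assumptions 3.3 and 3.4 hold, and let $\Delta$ be balanced for targets $\varepsilon_i\in(0,1]$. Every policy with $e_i\le\varepsilon_i/K$ for all $i$ satisfies*

$$\sum_i\varepsilon_i\Delta_i\le K\sum_i\varepsilon_i\bar n_i .$$

*In particular, for a common target $\varepsilon\in(0,1]$,*

$$\mathrm{OPT}(\varepsilon)\le\sum_i\Delta_i\le K\cdot\mathrm{OPT}(\varepsilon/K). \tag{6}$$

The middle term of (6) can be computed from covariances alone. Hence two log-concave drifts with the same covariance need the same amount of fresh data, up to these constants.

**Corollary 5.3.** *Under Assumptions 3.3 and 3.4, let $\Delta$ be any sequence of pure equilibria of (5), and put $\varepsilon_i=\exp(\alpha_i/R)-1$. The affine estimates have errors at most $\varepsilon_i$. The collection cost $\sum_i\alpha_i\Delta_i$ is at most $2K$ times the expected collection cost of any policy with errors at most $\varepsilon_i/K$.*

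Both proofs are in Appendix A.5.

### 5.3. Stationary State

For an infinite horizon, we can also treat time-averaged error.

**Corollary 5.4.** *Suppose Assumptions 3.3 and 3.4 hold for every finite horizon. Let a policy satisfy $\limsup_T\frac1T\sum_{t\le T}\bar n_{k,t}\le r_k$ for each $k$. Take a constant schedule with positive integers $\Delta_k\ge2Cr_k$, and suppose that $S_{k,t}$ has a finite limit $S_k$ for each $k$. The limits exist whenever the drift is covariance-stationary. Then*

$$\sum_k\Delta_kS_k\le2C\,\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_k\Delta_k\,e_{k,t}.$$

The proof is in Appendix A.6. Clients are weighted by data volume here, as they are in FedStream's global loss.

*Remark 5.5.* Suppose $w_0=0$ and the increments $w_t-w_{t-1}$ are centered and uncorrelated, with covariance $\sigma^2I$ and $\sigma>0$. The error per coordinate then follows the recursion $v\mapsto(v+\sigma^2)/(1+\Delta_k(v+\sigma^2))$. This map is a contraction, and its fixed point $v_k$ solves $\Delta_kv_k(v_k+\sigma^2)=\sigma^2$. The limiting estimator is

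$$\hat w_{k,t}=\theta_k\hat w_{k,t-1}+(1-\theta_k)\bar y_{k,t},\qquad \theta_k=\frac{v_k}{v_k+\sigma^2},$$

where $\bar y_{k,t}$ is the mean of the new samples. So for log-concave drifts of this kind, steady collection with geometric down-weighting competes with all policies, and $\theta_k$ plays the role of the conservation rate.

## 6. Examples

**Proposition 6.1.** *Let $N=d=1$, $\varepsilon=1$ and $M\ge2$.*

*(a) There is a Gaussian drift with $\mathrm{OPT}(1)\le4$ for which every balanced schedule buys at least $M$ samples.*

*(b) There is a drift, not log-concave, with $\mathrm{OPT}(2/M)\le2$ for which every schedule that attains error at most $1$ in all rounds buys at least $M$ samples, whatever estimator it uses.*

The proof is in Appendix A.7. Part (a) shows that (6) needs slack in accuracy. Part (b) shows that, without log-concavity, adaptivity can help by an unbounded factor despite any fixed slack.

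## 7. Conclusion

Under squared loss, Gaussian sample noise and log-concave drift, the covariance of the drift determines how much fresh data is needed to hold the error below a target that is at most the noise variance. This holds up to universal constants in accuracy and sample count, and a myopic fixed schedule attains it. Our rule needs the mean and covariance as inputs. Learning them while collecting data, treating other losses, and obtaining small constants remain open.

## A. Proof of Theoretic Results

### A.1. Cited Results

We write $h$ for differential entropy and $\mathrm I$ for mutual information, in nats. A random vector is *isotropic* if it is centered and has identity covariance. Linear images of log-concave vectors are log-concave, by Prékopa's theorem. We also use four facts.

**(F1) Slicing.** There is a universal $L_0$ such that every isotropic log-concave density on $\mathbb R^j$ is bounded by $L_0^j$ (Klartag & Lehec, 2025; see Ball, 1988, and Klartag, 2006, for the passage from bodies to densities). Entropy is at least minus the logarithm of this bound. So there is a universal $c\in(0,1]$ such that every such vector $\eta$ has

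$$h(\eta)\ge\tfrac j2\log(2\pi e\,c).$$

**(F2) Entropy power inequality.** For independent real variables $X,Z$ with finite entropies and variances, $e^{2h(X+Z)}\ge e^{2h(X)}+e^{2h(Z)}$.

**(F3) I-MMSE formula** (Guo et al., 2005). If $E\|X\|^2<\infty$ and $Z$ is an independent standard Gaussian vector, then

$$\mathrm I(X;X+Z)=\tfrac12\int_0^1E\big\|X-E[X\mid\sqrt sX+Z]\big\|^2\,ds .$$

The integrand is nonincreasing, so $\mathrm I(X;X+Z)\ge\frac12E\|X-E[X\mid X+Z]\|^2$.

**(F4) Gibbs inequality.** For probability measures $\mu,\nu$ and $f\ge0$, $-\log\int e^{-f}d\mu\le\mathrm{KL}(\nu\|\mu)+\int f\,d\nu$.

### A.2. Two Lemmas

**Lemma A.1.** *Let $\eta\in\mathbb R^p$ be isotropic and log-concave, and let $\lambda_1\ge\dots\ge\lambda_p\ge0$. Put $v_j=\sqrt{\lambda_j}\,\eta_j+z_j$, with independent standard Gaussian $z_j$. Then*

$$\mathrm I(\eta;v)\ge\tfrac12\sum_j\log(1+c\lambda_j).$$

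*Proof.* Put $a_j=2h(\eta_j\mid\eta_{<j})-\log(2\pi e)$. Applying (F1) to $\eta_{\le l}$ gives

$$\sum_{j\le l}(a_j-\log c)\ge0\qquad\text{for every } l. \tag{7}$$

Conditioning reduces entropy, so $h(v_j\mid v_{<j})\ge h(v_j\mid v_{<j},\eta_{<j})=h(v_j\mid\eta_{<j})$. Apply (F2) for each value of $\eta_{<j}$, and then apply Jensen's inequality to the convex function $a\mapsto\log(1+\lambda_je^a)$. This gives

$$2\,\mathrm I(\eta;v)=\sum_j\big[2h(v_j\mid v_{<j})-\log(2\pi e)\big]\ge\sum_j\log(1+\lambda_je^{a_j}).$$

By the same convexity,

$$\log(1+\lambda_je^{a_j})\ge\log(1+c\lambda_j)+\frac{c\lambda_j}{1+c\lambda_j}(a_j-\log c).$$

The weights $c\lambda_j/(1+c\lambda_j)$ are nonnegative and nonincreasing. By (7) and summation by parts, the last terms have a nonnegative sum. □

The next lemma mixes a posterior draw with a prior draw. Its first $r$ coordinates cost a bounded amount each, however well they have been learned.

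**Lemma A.2.** *Let $\eta\sim\mu$ have a log-concave density on $\mathbb R^p$. Let $H$ satisfy $\mathrm I(\eta;H)<\infty$, and suppose the law of $\eta$ given $H$ is almost surely log-concave with the same support as $\mu$. There are $X,Y$ such that $X\sim\mu$ is independent of $H$, the pair $(Y,H)$ has the law of $(\eta,H)$, and the following holds. For all $0\le r\le p$ and $\tau\in(0,1)$, the vector $Z=(1-\tau)X+\tau Y$ satisfies*

$$E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid H)\,\|\,\mu\big)\le r\log\frac1{1-\tau}+\tau\,\mathrm I(\eta_{>r};H\mid\eta_{\le r}).$$

*Proof.* Draw $X\sim\mu$ independently of $H$. Let $Y$ be its image under the Knothe map from $\mu$ to the posterior. That is, $Y_j$ is the quantile of the posterior law of $\eta_j$ given $\eta_{<j}=Y_{<j}$, at the level that $X_j$ has under its own law given $X_{<j}$.

These one-dimensional laws are log-concave, so their densities are positive and continuous in the interiors of their supports. Given $(H,X_{<j})$, therefore, $Y_j$ is an increasing $C^1$ function of $X_j$. Its derivative $\rho_j>0$ is the ratio of the two densities. The variable $\log\rho_j$ is integrable because the entropies and the information are finite.

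Likewise, $Z_j$ is an increasing function of $X_j$ with derivative $1-\tau+\tau\rho_j$. Given $H$, each of $X_{<j}$, $Y_{<j}$ and $Z_{<j}$ determines the other two. A change of variables in one dimension yields

$$h(Y_j\mid Y_{<j},H)=h(X_j\mid X_{<j})+E\log\rho_j,$$

$$h(Z_j\mid Z_{<j},H)=h(X_j\mid X_{<j})+E\log(1-\tau+\tau\rho_j).$$

The first identity says that $-E\log\rho_j=\mathrm I(\eta_j;H\mid\eta_{<j})$.

Write the density of $\mu$ as $e^{-V}$, with $V$ convex. Both $X$ and $Y$ have law $\mu$, so $EV(Z)\le EV(X)=h(X)$. Hence

$$E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid H)\,\|\,\mu\big)=EV(Z)-h(Z\mid H)\le-\sum_jE\log(1-\tau+\tau\rho_j).$$

For $j\le r$, bound the logarithm below by $\log(1-\tau)$. For $j>r$, bound it below by $\tau\log\rho_j$, using concavity. The chain rule for information completes the proof. □

### A.3. Proof of Theorem 3.5

Put

$$\Lambda=\sum_i\Delta_iS_i,\qquad\mathcal E=\sum_i\Delta_ie_i,\qquad\mathcal B=\sum_i\bar n_iS_i .$$

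**Step 0: Reductions.** By translation, assume $Ew=0$. If $w=0$ almost surely, there is nothing to prove.

We may assume that the policy buys at most $M$ samples, for some finite $M$. To see this, stop it when it asks for sample $M+1$, and output zero from then on. This does not increase $\bar n_i$. It increases $e_i$ by at most $E[\|w_i\|^2\mathbf 1\{\sum_l n_l>M\}]$, which tends to zero as $M\to\infty$.

**Step 1: Covariance calculations.** Write $w=A\eta$, where $\eta\sim\mu$ is isotropic and log-concave in $\mathbb R^p$. Let $G=\mathrm{diag}(G_1,\dots,G_T)$. After rotating $\eta$, we have

$$A^\top GA=\mathrm{diag}(\lambda_1,\dots,\lambda_p),\qquad\lambda_1\ge\dots\ge\lambda_p\ge0 .$$

Let $x_{t,l}$ be the eigenvalues of $P_t^{1/2}G_tP_t^{1/2}$. By (2),

$$\Lambda=\sum_t\mathrm{tr}(G_tQ_t)=\sum_{t,l}\frac{x_{t,l}}{1+x_{t,l}}.$$

Set $\gamma=c/2$ and $\Gamma=\frac12\sum_{t,l}\log(1+\gamma x_{t,l})$. We claim that

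$$\tfrac12\sum_j\log(1+c\lambda_j)\ge\Gamma+\tfrac c4\Lambda,\qquad\sum_j\min(1,\lambda_j)\le2\Lambda. \tag{8}$$

Both claims involve only covariances, so we may check them for Gaussian $w$.

In that case, $\frac12\sum_j\log(1+c\lambda_j)$ is the information about $w$ in the observations $\sqrt c\,G_t^{1/2}w_t+\mathcal N(0,I)$, $t\le T$. These are noisier than the scheduled samples, so their prediction covariances dominate $P_t$. By the chain rule, the information is at least $\frac12\sum_{t,l}\log(1+cx_{t,l})$. The first claim now follows from

$$\log\frac{1+cx}{1+\gamma x}\ge\frac{(c-\gamma)x}{1+cx}\ge\frac c2\cdot\frac x{1+x}.$$

For the second claim, the covariance of $w$ given all scheduled samples is $W=A(I+A^\top GA)^{-1}A^\top$. Its diagonal block for round $t$ is dominated by $Q_t$. Thus

$$\sum_j\frac{\lambda_j}{1+\lambda_j}=\mathrm{tr}(GW)\le\Lambda,$$

and $\min(1,\lambda)\le2\lambda/(1+\lambda)$ gives the claim.

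**Step 2: Virtual samples.** Return to the given law of $w$. With new independent standard Gaussian noises, define

$$u'_t=\sqrt\gamma\,G_t^{1/2}w_t+z'_t,\qquad u''_t=\sqrt{1-\gamma}\,G_t^{1/2}w_t+z''_t .$$

The policy does not see these vectors. The combination $u_t=\sqrt\gamma\,u'_t+\sqrt{1-\gamma}\,u''_t$ is $G_t^{1/2}w_t$ plus standard Gaussian noise. It is therefore equivalent to the scheduled samples of round $t$.

Reveal the policy's seed first. Then, in each round, reveal $u'_t$, the policy's samples in order, and $u''_t$. Pad each round with idle steps so that the number of steps is fixed. Let $H$ be the whole record. The posterior of $\eta$ given $H$ is proportional to $\mu$ times the exponential of a concave quadratic, because the policy's choices depend only on its seed and earlier observations. So it is log-concave with the same support as $\mu$.

The chain rule gives $\mathrm I(\eta;H)=J'+J+J''$. The three terms sum the conditional informations of the $u'_t$, the policy's samples, and the $u''_t$, respectively. All are finite because $w$ has finite second moments.

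From $u'_t$, subtract its best linear prediction given $u_{<t}$. The remainder has covariance $I+\gamma G_t^{1/2}P_tG_t^{1/2}$. Gaussians maximize entropy for a given covariance, so $J'\le\Gamma$.

When $u''_t$ is revealed, the estimate $\hat w_t$ is already known. Subtracting $\sqrt{1-\gamma}\,G_t^{1/2}\hat w_t$ and using $\log\det(I+B)\le\mathrm{tr}B$ gives $J''\le\mathcal E/2$. Hence

$$\mathrm I(\eta;H)\le\Gamma+J+\mathcal E/2. \tag{9}$$

The columns of $G^{1/2}A$ are orthogonal and have lengths $\sqrt{\lambda_j}$. Projecting $(u_1,\dots,u_T)$ on the nonzero columns produces the variables $v_j$ of Lemma A.1 with $\lambda_j>0$. The remaining $v_j$ carry no information. Applying the lemma to $\eta_{\le l}$ gives

$$\mathrm I(\eta_{\le l};H)\ge\tfrac12\sum_{j\le l}\log(1+c\lambda_j)\qquad(0\le l\le p). \tag{10}$$

Taking $l=p$ and using (8) and (9), we obtain

$$\tfrac c4\Lambda\le J+\mathcal E/2. \tag{11}$$

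Next let $r$ be the number of $\lambda_j$ that exceed $1$. Subtract (10) with $l=r$ from (9), and use $\Gamma\le\frac12\sum_j\log(1+c\lambda_j)$. This gives

$$\mathrm I(\eta_{>r};H\mid\eta_{\le r})\le J+\mathcal E/2+\tfrac12\sum_{j>r}\lambda_j .$$

Set $\tau=c/64$, and take $X,Y,Z$ from Lemma A.2. Since $\log\frac1{1-\tau}\le2\tau$, the second part of (8) yields

$$\delta:=E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid H)\,\|\,\mu\big)\le\tau\big(J+\mathcal E/2+4\Lambda\big). \tag{12}$$

By (11), it remains to bound $J$ from above.

**Step 3: Residuals.** Let $m_t$ be the best linear estimator of $w_t$ from $(u_{<t},u'_t)$, and put $\xi=w-m$. The vector $m_t$ is known before the policy's samples of round $t$ are revealed. The covariance of $\xi_t$ is (2) with $\gamma G_t$ in place of $G_t$, which is dominated by $Q_t/\gamma$. Thus $E\|\xi_i\|^2\le S_i/\gamma$.

By linearity, $\xi=L\eta+\zeta$. Here $L$ is a deterministic matrix and $\zeta$ is a linear function of the virtual noises. So $\zeta$ is centered, and it is independent of the collection formed by $\eta$, the seed and the policy's noises.

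Define the random seminorm $\|v\|_n^2=\sum_in_i\|v_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Put

$$b=E\|LX\|_n^2,\qquad b'=E\|\zeta\|_n^2 .$$

Each of $X$ and $\zeta$ is independent of the counts $n_i$, and $X$ has the law of $\eta$. Therefore

$$b+b'=\sum_i\bar n_i\,E\|\xi_i\|^2\le2\mathcal B/c. \tag{13}$$

Let $\bar\xi=E[\xi\mid H]$. Since $m$ is a function of $H$, we have $\xi-\bar\xi=w-E[w\mid H]$. Apply (F3) to each of the policy's samples, conditionally on the preceding record, which determines its slot. Conditioning on the rest of $H$ can only lower the mean squared error. Summing over the samples gives

$$E\|\xi-\bar\xi\|_n^2\le2J. \tag{14}$$

**Step 4: A predictor for the policy's samples.** Let $y_s=w_{i(s)}+z_s$ be the policy's samples, and let $\varphi$ be the standard Gaussian density. For any predictive densities $q_s$ determined by the preceding record,

$$J\le E\sum_s\log\frac{\varphi(z_s)}{q_s(y_s)}. \tag{15}$$

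Indeed, equality holds for the true predictive densities, and any other choice adds a sum of relative entropies.

We use the Bayesian predictor of an auxiliary model. In this model $x\sim\mu$, and a sample of slot $i$ has law $\mathcal N(m_i+(Lx)_i/\tau,\,I_d)$, with the $m_i$ treated as known offsets. The product of its predictive densities telescopes:

$$\prod_sq_s(y_s)=\int\prod_s\varphi\big(y_s-m_{i(s)}-(Lx)_{i(s)}/\tau\big)\,\mu(dx).$$

Define the quadratic function

$$\ell(v)=\tfrac12\sum_s\|y_s-m_{i(s)}-v_{i(s)}\|^2 .$$

It is determined by $H$, and $\ell(\xi)=\frac12\sum_s\|z_s\|^2$. Put $\beta=(1-\tau)/\tau$, so that $Z/\tau=Y+\beta X$. By (15), and by (F4) with $\nu=\mathrm{Law}(Z\mid H)$,

$$J\le E\Big[-\log\int e^{-\ell(Lx/\tau)}\mu(dx)-\ell(\xi)\Big]\le\delta+E\ell(LY+\beta LX)-E\ell(\xi). \tag{16}$$

We now expand the quadratic. The pair $(Y,H)$ has the law of $(\eta,H)$, and $\zeta$ is centered and independent of the policy's choices and noises. So

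$$E\ell(LY)=E\ell(L\eta)=\tfrac12E\sum_s\|z_s+\zeta_{i(s)}\|^2=E\ell(\xi)+\tfrac12b'.$$

Moreover,

$$\ell(LY+\beta LX)-\ell(LY)=\beta\langle\nabla\ell(\bar\xi),LX\rangle+\beta\langle LY-\bar\xi,LX\rangle_n+\tfrac12\beta^2\|LX\|_n^2 .$$

The first term on the right has mean zero, because $\nabla\ell(\bar\xi)$ is a function of $H$ and $X$ is centered and independent of $H$. For the second term, the triangle inequality and (14) give

$$\big(E\|LY-\bar\xi\|_n^2\big)^{1/2}=\big(E\|\xi-\bar\xi-\zeta\|_n^2\big)^{1/2}\le\sqrt{2J}+\sqrt{b'} .$$

By Cauchy–Schwarz, its mean is at most $\beta\sqrt b\,(\sqrt{2J}+\sqrt{b'})$. Substituting in (16), we get

$$J\le\delta+\beta\sqrt{2Jb}+\tfrac12\big(\beta\sqrt b+\sqrt{b'}\big)^2. \tag{17}$$

**Step 5: Conclusion.** We have

$$\beta\sqrt{2Jb}\le\tfrac14J+2\beta^2b,\qquad\big(\beta\sqrt b+\sqrt{b'}\big)^2\le(\beta^2+1)(b+b'),\qquad\beta^2+1\le\tau^{-2}.$$

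Combining these with (12), (13) and (17) gives

$$\big(\tfrac34-\tau\big)J\le\tfrac\tau2\mathcal E+4\tau\Lambda+\frac{5\mathcal B}{c\tau^2}.$$

Since $\tau=c/64\le1/4$, it follows that

$$J\le\tfrac14\mathcal E+\tfrac c8\Lambda+40960\,c^{-3}\mathcal B .$$

Inserting this in (11) yields

$$\Lambda\le6c^{-1}\mathcal E+327680\,c^{-4}\mathcal B .$$

This proves (3) with $C=2^{19}c^{-4}$. □

### A.4. Proof of Proposition 5.1

Fix a round and drop its index. Define

$$\Psi(\Delta)=F(\Delta)-\sum_k\Delta_k\log(1+\varepsilon_k).$$

Since $F$ grows at most logarithmically, each superlevel set of $\Psi$ contains finitely many nonnegative integer vectors.

Let $Q^{(k)}$ be the $k$-th diagonal block of (2). By the matrix determinant lemma, adding one to $\Delta_k$ changes $F$ by $\log\det(I+Q^{(k)})$. If $\Delta_k>0$, subtracting one changes $F$ by $\log\det(I-Q^{(k)})$.

If $S_k>\varepsilon_k$, then $\det(I+Q^{(k)})\ge1+S_k>1+\varepsilon_k$. So adding one increases $\Psi$.

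If $\Delta_k>0$ and $S_k<\varepsilon_k/2$, then, because $\varepsilon_k\le1$,

$$\det(I-Q^{(k)})\ge1-S_k>1-\varepsilon_k/2\ge\frac1{1+\varepsilon_k}.$$

So subtracting one increases $\Psi$.

Every move of Algorithm 1 therefore strictly increases $\Psi$. The algorithm terminates, and its stopping condition is that of Definition 4.1.

In the game, $\alpha_k=R\log(1+\varepsilon_k)$ with $\varepsilon_k\in(0,1]$. A unilateral deviation changes the deviator's utility by $R$ times the change in $\Psi$. Thus a maximizer of $\Psi$ is a pure equilibrium. At any pure equilibrium neither of the two moves is available, so the balance conditions hold. □

### A.5. Proofs of Theorem 5.2 and Corollary 5.3

By balance, Theorem 3.5 and $e_i\le\varepsilon_i/(4C)$,

$$\tfrac12\sum_i\varepsilon_i\Delta_i\le\sum_i\Delta_iS_i\le\tfrac14\sum_i\varepsilon_i\Delta_i+C\sum_i\varepsilon_i\bar n_i .$$

Rearranging proves the first claim and the upper bound in (6). The schedule with its affine estimates is itself a policy with errors $S_i\le\varepsilon_i$. This proves the lower bound in (6).

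For the corollary, $0<\alpha_i/R\le\log2$ implies $\alpha_i/R\le\varepsilon_i\le2\alpha_i/R$. Proposition 5.1 and the theorem give

$$\sum_i\alpha_i\Delta_i\le R\sum_i\varepsilon_i\Delta_i\le KR\sum_i\varepsilon_i\bar n_i\le2K\sum_i\alpha_i\bar n_i .\qquad\square$$

### A.6. Proof of Corollary 5.4

Under covariance stationarity, the weights of the best estimator for round $t$ can be shifted forward by one round. Hence $S_{k,t+1}\le S_{k,t}$, and the limits exist.

Whenever the limits exist, we have

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\bar n_{k,t}S_{k,t}\le r_kS_k\le\frac{\Delta_kS_k}{2C}.$$

Divide (3) by $T$ and take the lower limit. The result is

$$\sum_k\Delta_kS_k\le C\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_k\Delta_ke_{k,t}+\tfrac12\sum_k\Delta_kS_k,$$

which gives the claim. □

### A.7. Proof of Proposition 6.1

In both parts, take $T=M+1$.

**(a)** Let $Z,U_2,\dots,U_T$ be independent standard Gaussians, and let $a^2=1/(4M)$. Put

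$$w_1=Z/2,\qquad w_t=aZ+\sqrt{1-a^2/2}\;U_t\quad(t\ge2).$$

Four samples in round 1 reduce the posterior variance of $Z$ to $1/2$. With no further samples, every later error equals $1$. So $\mathrm{OPT}(1)\le4$.

A balanced schedule buys nothing in round 1, because $S_1\le1/4<1/2$. Even exact observation of a later $w_t$ adds at most $2a^2$ to the posterior precision of $Z$. So the posterior variance of $Z$ stays at least $2/3$. Before sampling in any round $t\ge2$, the error is then at least $\frac23a^2+1-\frac12a^2>1$. The schedule must buy in each of these $M$ rounds.

**(b)** Let $j$ be uniform on $\{2,\dots,T\}$, and let $U_2,\dots,U_T$ be independent uniform signs, independent of $j$. For a large constant $a$, put

$$w_1=aj,\qquad w_t=\sqrt{2M}\,U_t\,\mathbf 1\{t=j\}\quad(t\ge2).$$

Consider the policy that buys one sample in round 1 and outputs the nearest possible value $a\hat\jmath$. It buys one more sample in round $\hat\jmath$ and outputs that sample. In all other rounds it outputs zero.

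We have $P(\hat\jmath\ne j)\le2e^{-a^2/8}$. The error in round 1 is at most $a^2M^2P(\hat\jmath\ne j)$. The error in round $t\ge2$ is at most $P(\hat\jmath=t)+2M\,P(\hat\jmath\ne j)$. As $a\to\infty$, these bounds tend to $0$ and $1/M$. So $\mathrm{OPT}(2/M)\le2$ for large $a$.

If a schedule skips a round $t\ge2$, then $U_t$ is independent of $j$ and of all samples available in that round. The conditional mean of $w_t$ is zero, so every estimator has error at least $Ew_t^2=2$. A schedule with error at most $1$ must therefore buy in all $M$ of these rounds. □
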